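# STEM: Closing the Fine Scales with Fewer Zeroth-Order Queries than One Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning pays for every dimension it searches. A subspace of dimension $d_c$ is cheap, but training in it ignores the influence of the rest of the $d_f$-dimensional space. ENGINE (Ouyang et al., 2026) restores this influence through a Variational MultiScale (VMS) correction and leaves open what an accurate correction costs. We determine that cost. For quadratic losses, the coarse part of the full Newton step, or of any spectrally preconditioned gradient, takes $\Theta(d_c^{1/k}d_f^{1-1/k})$ exact function values, where $k$ is the polynomial degree needed to approximate the preconditioner. For general strongly convex losses with dimension-free derivative bounds, one coordinate of the minimizer costs $o(d_f)$ values at every fixed accuracy **if and only if the loss class is quasi-analytic**. In that case the saving is polynomial. The upper bounds come from one algorithm, **STEM** (**S**ketched **T**ree **E**xpansion **M**ethod), which does not need convexity. With polynomially fewer queries than the effective dimension, it also returns a signed ensemble of constantly many models that reproduces the predictions after any fixed number of steps of full gradient descent.

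## 1 Introduction

**Table 1.** Query complexity at a fixed small accuracy $\varepsilon$ for strongly convex losses. Here $k$ is the least degree of a polynomial within $\varepsilon$ of $1/\lambda$ on the spectral interval, and $\theta>0$ is dimension-free.

| Quantity | Loss class | Function values |
|---|---|---|
| Whole minimizer | quadratic | $\Theta(d_f)$ |
| Coarse part of the minimizer | quadratic | $\Theta(d_c^{1/k}d_f^{1-1/k})$ |
| Minimum value | quadratic | $\Theta(d_f^{1-1/(k+1)})$ |
| Coarse part of the minimizer | analytic | $d_f(d_c/d_f)^{\Theta(1/\log(1/\varepsilon))}$ |
| Coarse part of the minimizer | quasi-analytic | $O(d_c^{\theta}d_f^{1-\theta})$ |
| Coarse part of the minimizer | not quasi-analytic | $\Theta(d_f)$ |

ZO optimization fine-tunes a model from forward passes alone [13]. Its standard query bounds grow linearly with the dimension [16], or with an effective dimension of the Hessian [13, 21]. Restricting the search to LoRA coordinates [9] lowers the dimension but changes the answer, because the optimum inside a subspace is generally not the projection of the full optimum.

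Ouyang et al. [17] view this dilemma through VMS theory [10], which accounts for the effect of fine scales on coarse ones without resolving the fine scales. Their analysis takes the resulting correction as exact, or assumes bounds on its error. They also argue that the closure must be refreshed during training, since the Hessian moves with the iterate. This leaves the basic question open: **is the effect of the full space on a subspace any cheaper to compute than full-space optimization itself?**

We show that it is, and by how much. STEM expands the outcome of full training in derivative tensors at the pretrained point and estimates every intermediate vector from a few random probes. These estimates have far more noise than signal. The noise is spread over many directions, however, so little of it reaches a given coarse space.

Our contributions are the following.

- **Sublinear closure.** For quasi-analytic losses, coarse components and predictions of full gradient descent cost polynomially fewer queries than the effective dimension (Theorem 3.3). We assume no sparsity or low rank of the gradient or of the solution.
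- **The exact cost for a fixed operator.** For quadratics we prove bounds that match up to constants for all coarse and fine dimensions, against all adaptive randomized algorithms. The exponent jumps exactly at the errors of best polynomial approximation (Theorem 3.4).
- **The exact boundary for a moving operator.** Sublinear closure is possible precisely under the Denjoy–Carleman condition (Theorem 3.5).

## 2 Preliminaries & Problem Setup

Sec. 2.1 fixes the oracle and the loss classes. Sec. 2.2 states closure as a query problem.

### 2.1 Zeroth-Order Setting & Notation

**Oracle.** The loss is $f:\mathbb R^{d_f}\to\mathbb R$, and the origin is the pretrained model. An algorithm may be randomized and adaptive, and it receives exact values of $f$ at any points it chooses. The *query complexity* of a quantity is the least number of values that gives Euclidean error at most $\varepsilon$ with probability at least $2/3$, for every loss in the class.

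**Size of a seminorm.** Write $\|\cdot\|$ for the Euclidean norm and $z$ for a standard Gaussian vector. A seminorm $|\cdot|$ has *size* $w\ge1$ if $|v|\le\|v\|$ for all $v$ and $\mathbb E|z|^2\le w$. The Euclidean norm has size $d_f$.

**Loss classes.** Let $M=(M_j)_{j\ge0}$ be a positive log-convex sequence. The class $\mathcal F(M,D)$ consists of the smooth $f$ with $\|\nabla f(0)\|\le1$ for which some seminorm $\|\cdot\|_\star$ of size $D$ satisfies
$$
\big\|\nabla^{j+1}f(x)[v_1,\dots,v_j]\big\|\le M_{j+1}\prod_{i=1}^j\|v_i\|_\star\qquad(j\ge1,\ \|x\|\le3).\tag{1}
$$
One slot of the derivative is left open, so it is a vector. We call $D$ the *effective dimension*. Algorithms do not know $\|\cdot\|_\star$. For $D=d_f$, condition (1) is an ordinary operator-norm bound. Let $\mathcal S(M)$ be the set of $1$-strongly convex members of $\mathcal F(M,d_f)$.

The sequence $M$ is *quasi-analytic* if
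$$
\sum_{j\ge1}M_{j-1}/M_j=\infty .
$$
This includes every *analytic* sequence, meaning $M_j\le B^jj!$ for some $B$ and all $j\ge1$.

### 2.2 Variational MultiScale Closure

Let $R$ be the orthogonal projection onto a known coarse space of dimension $d_c$, such as a LoRA tangent space. The seminorm $\|R\,\cdot\|$ has size $d_c$. *Closure* means computing the coarse part of a full-space quantity.

**Fixed operator.** Let $f(x)=g^\top x+\frac12x^\top Hx$, where
$$
\|g\|\le1,\qquad aI\preceq H\preceq bI,\qquad \|H-aI\|_F^2\le D(b-a)^2,\tag{2}
$$
and $a<b$. The last condition is vacuous for $D=d_f$. For a continuous $\varphi:[a,b]\to\mathbb R$, we want $R\varphi(H)g$.

For $\varphi(\lambda)=1/\lambda$ this is the "common target" of [17], with the true Hessian in place of their rank-one surrogate. The subgrid correction is this target minus the coarse Newton direction. At fixed accuracy the latter costs only $O(d_c)$ queries.

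**Endogenous operator.** For a non-quadratic loss, the *target* $\bar x$ is one of the following:

- the minimizer of $f\in\mathcal S(M)$, in which case $D=d_f$;
- the iterate $x_T$ of $x_{t+1}=x_t-\eta\nabla f(x_t)$ with $x_0=0$, for a possibly nonconvex $f\in\mathcal F(M,D)$ with $\max_{t\le T}\|x_t\|\le2$.

The radii $2$ and $3$ are normalizations. A quantity is *universal* if it depends only on $M$, $\eta$, $T$ and the stated accuracy.

## 3 Method

Sec. 3.1 reduces the target to finitely many tensor contractions at the origin. Sec. 3.2 estimates these contractions. Sec. 3.3 gives the query bounds and shows when they are optimal.

### 3.1 Endogenous Operator: Can It Be Closed Once?

For a rooted tree $\tau$ whose root has subtrees $\tau_1,\dots,\tau_j$, the *elementary differential* [6] is
$$
X_\tau=\nabla^{j+1}f(0)[X_{\tau_1},\dots,X_{\tau_j}].
$$
A single vertex gives $\nabla f(0)$. Write $|\tau|$ for the number of vertices.

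The target may lie outside the radius of convergence of the Taylor series of $f$. The next result shows that finitely many $X_\tau$ still determine it to any fixed accuracy, so no refresh is needed.

**Proposition 3.1 (universal tree expansion).** *Let $M$ be quasi-analytic and $0<\delta\le1$. There are universal coefficients $c_\tau$, finitely many of them nonzero, such that*
$$
\Big\|\bar x-\sum_\tau c_\tau X_\tau\Big\|\le\delta
$$
*for every admissible $f$ in every dimension. If $M$ is analytic and $\bar x$ is the minimizer, trees with $O_M(\log(2/\delta))$ vertices suffice.* Proof in Appendix B.

### 3.2 Sketched Trees

Mixed derivatives at the origin are obtained from the finite difference
$$
\Delta_hf[v_0,\dots,v_j]=h^{-j-1}\sum_{I\subseteq\{0,\dots,j\}}(-1)^{j+1-|I|}f\Big(h\sum_{i\in I}v_i\Big).\tag{3}
$$

> **Algorithm 1: STEM**
>
> **Require:** coefficients $c_\tau$, number of probes $s$, step $h$.
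>
> Procedure $\mathrm{Probe}(\tau)$, for a tree with root subtrees $\tau_1,\dots,\tau_j$:
> 1. Set $Y_i\leftarrow\mathrm{Probe}(\tau_i)$ for $i\le j$, using independent randomness.
> 2. Take fresh independent standard Gaussian vectors $z_1,\dots,z_s$.
> 3. Return $\frac1s\sum_{l=1}^s\Delta_hf[z_l,Y_1,\dots,Y_j]\,z_l$.
>
> **Output:** $Y=\sum_\tau c_\tau\,\mathrm{Probe}(\tau)$.

A call on $\tau$ uses at most $|\tau|2^{|\tau|}s$ queries. Appendix D.1 shows that the finite-difference error can be made arbitrarily small at no cost in queries. We therefore analyze the limit $h\to0$, in which $\mathrm{Probe}(\tau)$ returns
$$
Y_\tau=S\widehat X_\tau,\qquad \widehat X_\tau=\nabla^{j+1}f(0)[Y_{\tau_1},\dots,Y_{\tau_j}],\qquad S=\frac1s\sum_{l=1}^sz_lz_l^\top .
$$
For a known coarse space, we can skip the sketch at the root and read $R\widehat X_\tau$ along a basis of that space. This *coarse readout* costs $2^{j+1}d_c$ queries.

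**Proposition 3.2 (variance of a sketched tree).** *Let $f\in\mathcal F(M,D)$ and $\Lambda=1+D/s$. There is $C=C(M,\tau)$ such that every seminorm of size $w$ satisfies*
$$
\mathbb E|\widehat X_\tau-X_\tau|^2\le C\frac ws\Lambda^{|\tau|-2},\qquad
\mathbb E|Y_\tau-X_\tau|^2\le C\frac ws\Lambda^{|\tau|-1}.
$$
Proof in Appendix C.1.

One sketch contributes the factor $w/s$, and each of the others contributes $\Lambda$. The product can be small even when $s\ll D$.

### 3.3 Query Complexity Analysis

**Theorem 3.3 (sublinear closure).** *Let $M$ be quasi-analytic and $\varepsilon>0$. There are universal $C$ and $\theta>0$ with the following properties.*

*(a) Given $1\le w\le D$, STEM uses at most $Cw^\theta D^{1-\theta}$ queries, and its output satisfies $\mathbb E|Y-\bar x|^2\le\varepsilon^2$ for every seminorm of size $w$.*

*(b) With at most $CD^{1-\theta}$ queries to $f$, one can compute $N\le C$ points $y_i$ and real weights $\alpha_i$ such that*
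$$
\mathbb E\Big(\sum_{i=1}^N\alpha_i\psi(y_i)-\psi(\bar x)\Big)^2\le\varepsilon^2\qquad\text{for every }\psi\in\mathcal F(M,D).
$$
Proof in Appendix C.2.

In (b) the points and weights do not depend on $\psi$. So $\psi$ may be the training loss, a validation loss, or the model's output on an input that arrives later.

For quadratics we find the exponent exactly. Let
$$
E_k=\min_{\deg p\le k}\ \max_{\lambda\in[a,b]}|\varphi(\lambda)-p(\lambda)|.
$$

**Theorem 3.4 (exact cost for a fixed operator).** *Let $1\le d_c\le D\le d_f$ and $k\ge1$ be integers, and let $E_k<\varepsilon<E_{k-1}$. Over the class (2), with constants depending only on $\varphi,a,b,\varepsilon$:*

*(a) the query complexity of $R\varphi(H)g$ is $\Theta\big(d_c^{1/k}D^{1-1/k}\big)$;*

*(b) the query complexity of $g^\top\varphi(H)g$ is $\Theta\big(D^{1-1/(k+1)}\big)$.*

*The lower bounds need only $0<\varepsilon<E_{k-1}$. With $\gamma=1-\varepsilon/E_{k-1}$, the complexity in (a) is at least*
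$$
\frac{(2^{-17}\gamma^3)^{1/k}}{6(k+1)}\;d_c^{1/k}D^{1-1/k}.\tag{4}
$$
Proof in Appendices C.2 and C.4.

The last theorem shows that the regularity assumption in Theorem 3.3 cannot be weakened.

**Theorem 3.5 (closure dichotomy).** *Let $M_2>1$, and let $Q$ be the query complexity of the coarse part of the minimizer over $\mathcal S(M)$.*

*(a) If $M$ is quasi-analytic, then for every $\varepsilon>0$ there are universal $C,\theta>0$ with $Q\le Cd_c^\theta d_f^{1-\theta}$.*

*(b) If $M$ is not quasi-analytic, there is $\varepsilon_0(M)>0$ such that $Q\ge(d_f-1)/4$ for all $\varepsilon<\varepsilon_0$, even when $d_c=1$.*

*(c) If $M$ is analytic, there are $c_1,c_2>0$, depending only on $M$, such that for every small $\varepsilon$ and some universal $C$,*
$$
C^{-1}d_f\,(d_c/d_f)^{c_1/\log(1/\varepsilon)}\le Q\le C\,d_f\,(d_c/d_f)^{c_2/\log(1/\varepsilon)}.
$$
Proof in Appendix C.5.

Gradient descent with finite differences uses $O(d_f)$ queries at fixed accuracy, so (b) is tight.

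## 4 Consequences for Fine-Tuning

### 4.1 How Much Curvature Is Available at Coarse Cost?

For $\varphi(\lambda)=1/\lambda$ on $[1,\kappa]$, Chebyshev's formula [2] reads
$$
E_k=\frac{\kappa-1}{2\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k.\tag{5}
$$
Theorem 3.4 thus gives the cost of the Newton closure explicitly. For $\kappa=9$:

| Accuracy $\varepsilon$ | $(2/9,\,4/9)$ | $(1/9,\,2/9)$ | $(1/18,\,1/9)$ |
|---|---|---|---|
| Queries | $\Theta(d_c)$ | $\Theta(\sqrt{d_cD})$ | $\Theta(d_c^{1/3}D^{2/3})$ |

Exactly one application of the full Hessian is available at the price of subspace sampling.

Poor conditioning removes almost all of the saving. Take $k=\lceil\log(2D/d_c)\rceil$, $\kappa\ge64k^2$ and $\varepsilon\le1/8$. Then $E_{k-1}\ge1/4$, and (4) gives $\Omega(D/\log(2D/d_c))$ queries.

### 4.2 Adapters and Predictions

The first corollary finds the best adapter for the full update, even when that update has high rank.

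**Corollary 4.1.** *Let the parameter be an $m\times n$ matrix, and let $M$ be quasi-analytic. With $O\big((r(m+n))^\theta(mn)^{1-\theta}\big)$ queries one can find a matrix $Z$ of rank at most $r$ such that, with probability at least $2/3$,*
$$
\|\bar x-Z\|_F\le\min_{\operatorname{rank}Z'\le r}\|\bar x-Z'\|_F+\varepsilon .
$$
Proof in Appendix D.2.

The second concerns scalar-output networks $W_L\tanh(W_{L-1}\cdots\tanh(W_1u))$ trained on mean squared error. Suppose that all widths are at most $n$, that the pretrained matrices have operator norm at most $B$, and that inputs and labels have norm at most $1$.

**Corollary 4.2.** *Fix $L,B,\eta,T,\varepsilon$, and suppose that $T$ steps of full gradient descent stay within distance $2$ of the pretrained weights. There is $\theta>0$ such that $O(n^{1-\theta})$ evaluations of the training loss produce a signed ensemble of $O(1)$ networks with the following property. On every input of norm at most $1$, its prediction differs from that of the fully trained network by at most $\varepsilon$ in root mean square.* Proof in Appendix D.2.

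For large $n$, this is fewer evaluations than a rank-one adapter has parameters.

Over the general class, a single model cannot be obtained at this cost. Bound (4) with $d_c=D=d_f$ shows that one parameter vector with nearly optimal loss requires $\Omega(d_f)$ queries.

## 5 Conclusions

The fine scales of a ZO problem can be eliminated more cheaply than they can be resolved. For a fixed operator, the cost is a weighted geometric mean of the two dimensions, with the weight set by polynomial approximation. For an endogenous operator, a polynomial saving persists exactly for quasi-analytic classes, and queries near the pretrained model suffice. Appendix E lists the limitations.

## Appendix A: Related Work

**Zeroth-order optimization.** The upper bounds in [13, 16, 21] and the recent exact-value lower bounds in [11, 20] concern algorithms that output a whole parameter vector. We study the coarse target proposed in [17]. We know of no earlier tight bound for it, or of an earlier link between quasi-analyticity and dimension dependence in ZO optimization.

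**Sublinear estimation.** The closest work in spirit is by Kong and Valiant [12]. They combine unbiased moment estimates with polynomial approximation to estimate the optimal loss of well-conditioned linear regression from $d^{1-\Theta(1/\log(1/\varepsilon))}$ samples, and they prove a corresponding lower bound. Our quadratic upper bound follows the same plan. Their observations are independent $d$-dimensional vectors and their target is a scalar. Ours are adaptive scalar queries, and we treat vector targets and nonlinear training. Gunn [7] sketches Taylor coefficients of a learning algorithm by differentiating its circuit in random directions.

**Matrix query complexity.** Exponents of the form $1-1/k$ occur for $k$-fold Forrelation and its Haar-random variant [1, 4, 18]. The classical algorithm in [5] subsamples between the factors of a product. We take from Montanaro and Shao [14] the idea of turning a dual certificate for polynomial approximation into a tridiagonal matrix with unitary links. They use it for entries of functions of sparse matrices. Removing adaptivity by rotation invariance is standard [19], and bilinear sketches for scalar matrix queries are studied in [15]. Our addition is the coupling in Lemma C.4, which gives the exact dependence on both dimensions.

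## Appendix B: Structural Derivations and Proofs

### B.1 Summation in a quasi-analytic class

We use the Denjoy–Carleman theorem [8, Theorem 1.3.8] in the following form. If $M$ is quasi-analytic, $|h^{(j)}|\le C^{j+1}M_{j+1}$ on an interval, and all derivatives of $h$ vanish at one point, then $h=0$. The next lemma is a dimension-free form of Carleman's classical summation of Taylor series.

**Lemma B.1.** *Let $M$ be quasi-analytic and $\delta>0$. There are $N$ and $\omega_0,\dots,\omega_N$, depending only on $M$ and $\delta$, such that all $f\in\mathcal F(M,D)$ and $\|x\|\le3$ satisfy*
$$
\|\nabla f(x)-G_f(x)\|\le\delta,\qquad G_f(x):=\sum_{j=0}^N\omega_j\nabla^{j+1}f(0)[x,\dots,x].
$$

*Proof.* Let $K$ be the set of $h\in C^\infty[0,1]$ with $|h|\le1+3M_2$ and $|h^{(j)}|\le3^jM_{j+1}$ for $j\ge1$. It is convex and symmetric. By Arzelà–Ascoli it is compact in $C^\infty[0,1]$. The compact sets
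$$
K_N=\{h\in K:\ h^{(j)}(0)=0\text{ for }0\le j\le N,\ |h(1)|\ge\delta\}
$$
decrease, and their intersection is empty by the Denjoy–Carleman theorem. So some $K_N$ is empty.

The image of $K$ under $h\mapsto(h(0),\dots,h^{(N)}(0),h(1))$ is then a compact convex symmetric set that misses $(0,\dots,0,\delta)$. A functional strictly separating this point from the set has a positive last coefficient, because the set contains $0$. Normalizing that coefficient and using symmetry gives
$$
\Big|h(1)-\sum_{j\le N}\omega_jh^{(j)}(0)\Big|\le\delta\qquad(h\in K).
$$
Apply this to $h(t)=\langle v,\nabla f(tx)\rangle$ for each unit vector $v$. ∎

### B.2 Proof of Proposition 3.1

*Step 1. Gradient descent.* Take $G_f$ from Lemma B.1 with tolerance $\delta'$. Let $\tilde x_0=0$ and $\tilde x_{t+1}=\tilde x_t-\eta G_f(\tilde x_t)$. By multilinearity, each $\tilde x_t$ is a finite combination of the $X_\tau$ with coefficients independent of $f$.

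As long as $\|\tilde x_t-x_t\|\le1$, both points lie in the ball of radius $3$, and
$$
\|\tilde x_{t+1}-x_{t+1}\|\le(1+\eta M_2)\|\tilde x_t-x_t\|+\eta\delta'.
$$
Choose $\delta'$ so that $T\eta\delta'(1+\eta M_2)^T\le\delta$.

*Step 2. Minimizers.* The minimizer $x^*$ of $f\in\mathcal S(M)$ has norm at most $1$. On the ball of radius $3$ we have $I\preceq\nabla^2f\preceq M_2I$. With $\eta=1/M_2$, induction gives $\|x_t-x^*\|\le(1-1/M_2)^t$ and $\|x_t\|\le2$. Apply Step 1 with tolerance $\delta/2$ and $T$ large.

*Step 3. A holomorphic path for analytic losses.* Constants in this step depend only on $B$. For $t\in[0,1]$, let $x(t)$ be the unique solution of
$$
\Gamma(t,x):=(1-t)x+t\nabla f(x)=0.
$$
Then $x(0)=0$ and $x(1)=x^*$. Strong convexity gives $\|x(t)\|\le1$.

Fix $t_0\in[0,1]$ and put $A=\partial_x\Gamma(t_0,x(t_0))\succeq I$. Complexifying a $j$-linear map multiplies its norm by at most $2^j$. Hence the Taylor series at $x(t_0)$ extends $\nabla f$ holomorphically to a complex ball of constant radius, on which it and its first two derivatives are bounded by a constant.

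The map $\Phi_t(y)=y-A^{-1}\Gamma(t,x(t_0)+y)$ therefore satisfies
$$
\|\Phi_t(0)\|\le C|t-t_0|,\qquad\|\Phi_t'(y)\|\le C(|t-t_0|+\|y\|).
$$
For suitable constants $\delta_1\le1$ and $\delta_2$, it is a $\frac12$-contraction of $\{\|y\|\le\delta_1\}$ into itself for all complex $|t-t_0|<\delta_2$. Its fixed point is holomorphic in $t$ and real for real $t$, so it equals $x(t)-x(t_0)$ when $t\in[0,1]$. These local extensions agree on overlaps. Thus $x(\cdot)$ is holomorphic, with norm at most $2$, on the $\delta_2$-neighborhood $\Omega$ of $[0,1]$.

*Step 4. Sum the series along the path.* Let $\chi$ map the unit disc conformally onto $\Omega$ with $\chi(0)=0$, and put $\zeta_1=\chi^{-1}(1)$. Write $x(\chi(\zeta))=\sum_ja_j\zeta^j$. Cauchy's estimate gives $\|a_j\|\le2$, so
$$
\Big\|x^*-\sum_{j\le k}a_j\zeta_1^j\Big\|\le\frac{2|\zeta_1|^{k+1}}{1-|\zeta_1|}.
$$
Each $a_j$ is a fixed combination of the Taylor coefficients of $x(t)$ at $0$ of order at most $j$. Comparing coefficients in $x=t(x-\nabla f(x))$ shows that the coefficient of $t^j$ is a fixed combination of the $X_\tau$ with $|\tau|\le j$. Take $k=O(\log(2/\delta))$ and take real parts. ∎

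## Appendix C: Theoretical Analysis

Sections C.1 and C.2 prove the upper bounds. Section C.3 gives two tools for lower bounds, which Sections C.4 and C.5 apply.

### C.1 Variance of sketched trees

**Lemma C.1.** *Let $|\cdot|$ have size $w$.*

*(i) If $K$ is a linear map between Euclidean spaces with $\|K\|_{\rm op}\le1$, then $|K\,\cdot|$ has size $w$.*

*(ii) Every fixed $v$ satisfies $\mathbb E|Sv-v|^2\le6w\|v\|^2/s$.*

*Proof.* (i) For independent standard Gaussians $z,z'$, the vector $Kz+(I-KK^\top)^{1/2}z'$ is standard Gaussian. Jensen's inequality in $z'$ gives $\mathbb E|Kz|^2\le w$.

(ii) Let $\|v\|=1$ and $\alpha_l=\langle z_l,v\rangle$. Then $Sv-v$ has the law of
$$
\Big(\frac{\|\alpha\|^2}s-1\Big)v+\frac{\|\alpha\|}s(I-vv^\top)z,
$$
with $z$ independent of $\alpha$. By (i), its mean squared seminorm is at most $4/s+2w/s$. ∎

Call $Y$ a *level-$k$ estimate* of a deterministic vector $X$ if $\|X\|\le C$ and
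$$
\mathbb E|Y-X|^2\le C\frac ws\Lambda^{k-1}
$$
for every $w\ge1$ and every seminorm of size $w$. In this subsection, constants $C$ depend only on $M$ and on the trees involved.

**Lemma C.2 (levels add).** *Let $\mathcal T$ be a multilinear map into a Euclidean space with $\|\mathcal T[v_1,\dots,v_j]\|\le C\prod_i\|v_i\|_\star$, where $\|\cdot\|_\star$ has size $D$. Let $Y_i$ be independent level-$k_i$ estimates of $X_i$, with $k_i\ge1$, and put $k=\sum_ik_i$. Then $\mathcal T[Y_1,\dots,Y_j]$ is a level-$k$ estimate of $\mathcal T[X_1,\dots,X_j]$, and its mean squared Euclidean norm is at most $C\Lambda^k$.*

*Proof.* Taking $w=D$ in the definition gives $\mathbb E\|Y_i\|_\star^2\le C\Lambda^{k_i}$. Independence then gives the norm bound. For the error, write
$$
\mathcal T[Y_1,\dots,Y_j]-\mathcal T[X_1,\dots,X_j]=\sum_iL_i(Y_i-X_i),
$$
where $L_iv=\mathcal T[Y_1,\dots,Y_{i-1},v,X_{i+1},\dots,X_j]$. The map $L_i$ is independent of $Y_i$, and $\mathbb E\|L_i\|_{\rm op}^2\le C\Lambda^{k-k_i}$.

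Given $L_i\ne0$, the seminorm $|L_i\,\cdot|/\|L_i\|_{\rm op}$ has size $w$ by Lemma C.1(i). Therefore
$$
\mathbb E|L_i(Y_i-X_i)|^2\le C\Lambda^{k-k_i}\cdot\frac ws\Lambda^{k_i-1}.
$$
Sum over $i$. ∎

*Proof of Proposition 3.2.* We show by induction that $Y_\tau$ is a level-$|\tau|$ estimate of $X_\tau$. By Lemma C.2, $\widehat X_\tau$ has level $|\tau|-1$, and $\mathbb E\|\widehat X_\tau\|^2\le C\Lambda^{|\tau|-1}$. Both claims are immediate for a single vertex, where $\widehat X_\tau=X_\tau$.

The root sketch is independent of $\widehat X_\tau$. Lemma C.1(ii) thus gives $\mathbb E|Y_\tau-\widehat X_\tau|^2\le C(w/s)\Lambda^{|\tau|-1}$, and the triangle inequality finishes the induction. ∎

### C.2 Upper bounds

Let $1\le w\le D$ and $K\ge1$. If $s=\lceil Kw^{1/k}D^{1-1/k}\rceil$, then $\Lambda\le2(D/w)^{1/k}$, so
$$
\frac ws\Lambda^{k-1}\le\frac{2^{k-1}}K.\tag{6}
$$

*Proof of Theorem 3.3.* (a) Take $\tilde x=\sum_\tau c_\tau X_\tau$ from Proposition 3.1 with $\delta\le\varepsilon/2$, and let $k$ be the largest tree size. Proposition 3.2 and (6) give the claim with $\theta=1/k$ and a large universal $K$.

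(b) Every $\psi\in\mathcal F(M,D)$ is $(1+3M_2)$-Lipschitz on the ball of radius $3$. Hence $|\psi(\bar x)-\psi(\tilde x)|\le(1+3M_2)\delta$. Integrating Lemma B.1 along the segment from $0$ to $\tilde x$ gives
$$
\Big|\psi(\tilde x)-\psi(0)-\sum_{j\le N}\frac{\omega_j}{j+1}\nabla^{j+1}\psi(0)[\tilde x,\dots,\tilde x]\Big|\le3\delta,
$$
where all $j+1$ slots are now filled. Fix $\delta$ so that these two errors total at most $\varepsilon/2$.

The sum is a universal finite combination of numbers $\nabla^{j+1}\psi(0)[X_{\tau_0},\dots,X_{\tau_j}]$. Replace the arguments by independent outputs $Y_{\tau_i}$. Apply Lemma C.2 with the seminorm that belongs to $\psi$, and with the absolute value on $\mathbb R$, which has size $1$. The mean squared error is at most $C\Lambda^{k-1}/s$, where $k$ is the largest value of $\sum_i|\tau_i|$. By (6), $s=O(D^{1-1/k})$ suffices.

Finally, replace each derivative of $\psi$ by the difference (3). The result is a linear combination of a universal number of values of $\psi$. Its points and weights do not depend on $\psi$. ∎

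*Proof of the upper bounds in Theorem 3.4.* The function $f-\frac a2\|\cdot\|^2$ lies in $\mathcal F(M,D)$ with $M_j=b-a$ and $\|v\|_\star=\|(H-aI)v\|/(b-a)$. For this function, the path $\tau_j$ with $j+1$ vertices has $X_{\tau_j}=(H-aI)^jg$.

Write the best degree-$k$ approximation of $\varphi$ as $\sum_{j\le k}c_j(\lambda-a)^j$. Using it in place of $\varphi$ changes either target by at most $E_k$.

For (a), output the coarse readout $\sum_jc_jR\widehat X_{\tau_j}$. Its mean squared error relative to the polynomial target is at most $C(d_c/s)\Lambda^{k-1}$. The readout costs $O(d_c)$ queries.

For (b), output $\langle g,\sum_jc_jY_{\tau_j}\rangle$, which is one more directional derivative. The seminorm $|\langle g,\cdot\rangle|$ has size $1$, so the mean squared error is at most $C\Lambda^k/s$.

Apply (6), with $k+1$ in place of $k$ for (b), to bring these errors below $(\varepsilon-E_k)^2/3$. Markov's inequality completes the proof. ∎

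### C.3 Adaptivity and a contracting coupling

From here on, $s$ is the total number of queries. Fix an orthogonal decomposition
$$
\mathbb R^{d_f}=\mathcal W\oplus\mathcal U_1\oplus\dots\oplus\mathcal U_k,\qquad\dim\mathcal U_j\ge s,
$$
and an orthonormal basis of each $\mathcal U_j$. Let $G=\prod_jO(\mathcal U_j)$. Let $\mathcal L_t$ be spanned by $\mathcal W$ and the first $t$ basis vectors of every $\mathcal U_j$.

**Lemma C.3.** *For every $s$-query algorithm there is a randomized map $\mathcal K$ with the following property. If $f$ is a random continuous function with $G$-invariant law, then the algorithm's output has the law of $\mathcal K(f|_{\mathcal L_s})$.*

*Proof.* Fix the algorithm's seed. By Gram–Schmidt in each block, choose $U_0=I,U_1,\dots,U_s\in G$ such that:

- $U_{t+1}$ is a function of the first $t$ answers;
- $U_{t+1}$ agrees with $U_t$ on $\mathcal L_t$;
- $U_{t+1}\mathcal L_{t+1}$ contains query $t+1$.

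Put $f_t=f\circ U_t$. We prove by induction that $f_t$ has the law of $f$, and that the first $t$ answers are a fixed function of $f_t|_{\mathcal L_t}$.

We have $f_{t+1}=f_t\circ V$ with $V=U_t^{-1}U_{t+1}$. This $V$ is determined by $f_t|_{\mathcal L_t}$ and lies in the subgroup $G_t$ that fixes $\mathcal L_t$ pointwise. Replacing $f_t$ by $f_t\circ W$, for an independent Haar element $W\in G_t$, changes neither its law nor $V$. The product $WV$ is Haar in $G_t$ and independent of $f_t$. So $f_{t+1}$ has the law of $f$.

Finally, $f_{t+1}=f_t$ on $\mathcal L_t$, and answer $t+1$ is the value of $f_{t+1}$ at a point of $\mathcal L_{t+1}$ determined by the earlier answers. ∎

Let $O_1,\dots,O_k$ be independent Haar matrices in $O(n)$, and put $P_j=O_j\cdots O_1$. Let $\xi\sim\mathcal N(0,I_n)$ be independent of them, and let $0<\sigma<1/4$. For a unit vector $u\in\mathbb R^n$, define
$$
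g_u=(1-4\sigma)P_ku+\sigma\xi/\sqrt n .\tag{7}
$$
Let $A_1$ consist of the first $s$ rows of $O_1$. For $j\ge2$, let $A_j$ be the upper-left $s\times s$ block of $O_j$. The observation $Z_u$ consists of $A_1,\dots,A_k$ and the first $s$ entries of $g_u$.

**Lemma C.4.** *For $1\le s<n$ and unit vectors $u,u'$,*
$$
\mathrm{KL}(Z_u\,\|\,Z_{u'})\le\frac{2n}{\sigma^2}\Big(\frac{3s}n\Big)^k.
$$

*Proof.* Let $\Pi$ be the projection onto the last $n-s$ coordinates. Define the norm-preserving map
$$
\Psi(x)=(x_1,\dots,x_s,\|\Pi x\|,0,\dots,0).
$$
Set $y_0(u)=u$ and $y_j(u)=\Psi(O_jy_{j-1}(u))$.

*Step 1. Folding preserves the observed law.* For each fixed $u$, we claim that $(A_1,\dots,A_j,\Psi(P_ju))$ has the law of $(A_1,\dots,A_j,y_j(u))$. For $j=1$ the two are equal.

For $j\ge2$, condition on $O_1,\dots,O_{j-1}$ and put $x=P_{j-1}u$. Choose an orthogonal $V$ that fixes the first $s$ basis vectors and satisfies $V\Psi(x)=x$. Then $O_jV$ is Haar and has the same block $A_j$. Hence $(A_j,O_jx)$ has the conditional law of $(A_j,O_j\Psi(x))$, and the claim follows by induction.

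*Step 2. Folding contracts.* Let $x,x'$ be unit vectors and let $O$ be Haar. Put $p=(x+x')/2$ and $q=x-x'$, so $p\perp q$. The first $s$ coordinates of $Oq$ have mean squared norm $(s/n)\|q\|^2$.

If $p=0$, then $\|\Pi Ox\|=\|\Pi Ox'\|$. Otherwise, almost surely,
$$
\big|\|\Pi Ox\|-\|\Pi Ox'\|\big|=\frac{2|\langle\Pi Op,Oq\rangle|}{\|\Pi Ox\|+\|\Pi Ox'\|}\le\frac{|\langle\Pi Op,Oq\rangle|}{\|\Pi Op\|}.
$$
Given $Op$, the vector $Oq$ is uniform on the sphere of radius $\|q\|$ in $(Op)^\perp$. So the right side has second moment at most $\|q\|^2/(n-1)$. Altogether,
$$
\mathbb E\|\Psi(Ox)-\Psi(Ox')\|^2\le\Big(\frac sn+\frac1{n-1}\Big)\|x-x'\|^2\le\frac{3s}n\|x-x'\|^2.
$$
Iterating gives $\mathbb E\|y_k(u)-y_k(u')\|^2\le4(3s/n)^k$.

*Step 3. Compare Gaussians.* By Step 1, we may generate $Z_u$ with $y_k(u)$ in place of $P_ku$, and likewise for $u'$. In this representation, revealing all the $O_j$ can only increase the divergence. Given them, we compare two Gaussians with covariance $(\sigma^2/n)I_s$. The divergence is therefore at most $\frac n{2\sigma^2}\mathbb E\|y_k(u)-y_k(u')\|^2$. ∎

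### C.4 Lower bounds in Theorem 3.4

At least one query is needed. To see this, let $g$ be a unit coarse vector and let $H=aI+(\lambda-a)gg^\top$. As $\lambda$ varies in $[a,b]$, each target ranges over a segment of length $2E_0>2\varepsilon$.

This settles the case $D<k+1$. Otherwise put $n=\lfloor D/(k+1)\rfloor$ and $m=\min\{d_c,n\}$. Then
$$
n\ge\frac D{2k+2},\qquad m\ge\frac{d_c}{2k+2}.\tag{8}
$$
The claimed bounds hold if $s\ge n$, so assume $1\le s<n$.

*Step 1. Build a tridiagonal matrix.* By Chebyshev's alternation theorem, the error of the best approximation of $\varphi$ of degree at most $k-1$ takes the values $\pm E_{k-1}$, with alternating signs, at points $\lambda_0<\dots<\lambda_k$ in $[a,b]$.

The divided-difference weights $\nu_i\propto1/\prod_{l\ne i}(\lambda_i-\lambda_l)$ also alternate in sign, and they annihilate polynomials of degree below $k$. We can therefore normalize them so that
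$$
\sum_i|\nu_i|=1,\qquad\sum_i\nu_i\varphi(\lambda_i)=E_{k-1}.
$$
In $L^2(|\nu|)$, take orthonormal polynomials $p_0=1,p_1,\dots,p_{k-1}$ of increasing degree. The function $p_k=\operatorname{sign}\nu$ completes them to an orthonormal basis. In this basis, multiplication by $\lambda$ is a symmetric tridiagonal matrix $J$ with spectrum in $[a,b]$, and $\varphi(J)_{0k}=E_{k-1}$.

*Step 2. Define the instance.* Choose an $m$-dimensional subspace $\mathcal U_0$ of the coarse space, identified with $\mathbb R^m\subseteq\mathbb R^n$. Choose mutually orthogonal $n$-dimensional subspaces $\mathcal U_1,\dots,\mathcal U_k$ of $\mathcal U_0^\perp$.

Let $P=\operatorname{diag}(I,P_1,\dots,P_k)$. On $\mathcal U_0\oplus\dots\oplus\mathcal U_k$, let $H$ be the corresponding principal submatrix of $P(J\otimes I_n)P^\top$. On the remaining directions, let $H=aI$. Then $aI\preceq H\preceq bI$ and $\operatorname{rank}(H-aI)\le D$.

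Draw $u$ uniformly from $\{\pm m^{-1/2}\}^m$. Let $g\in\mathcal U_k$ be the vector (7) with $\sigma=\gamma/16$.

The diagonal blocks of $H$ are deterministic. Its block $(j,j-1)$ is $J_{j,j-1}O_j$, restricted to $m$ columns when $j=1$. Hence, for each $u$, the law of $f$ is $G$-invariant, and $f|_{\mathcal L_s}$ is a fixed function of $Z_u$. By Lemmas C.3 and C.4 and convexity of the divergence, the mutual information between $u$ and the output satisfies
$$
\mathcal I\le512\,\gamma^{-2}n\,(3s/n)^k.\tag{9}
$$

*Step 3. Decode the hidden vector.* After conjugation by $P$, the active part of $H$ becomes $(J\otimes I_m)\oplus(J'\otimes I_{n-m})$, where $J'$ is $J$ without row and column $0$. So the $\mathcal U_0$-component of $\varphi(H)g$ equals $E_{k-1}$ times the first $m$ coordinates of $P_k^\top g$.

With probability at least $15/16$ we have $\|\xi\|\le4\sqrt n$. On that event the instance satisfies (2), and $\|P_k^\top g-u\|\le8\sigma=\gamma/2$.

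Let $y$ be the $\mathcal U_0$-component of the output, divided by $E_{k-1}$. With probability at least $2/3-1/16>0.6$,
$$
\|y-u\|\le1-\gamma/2 .\tag{10}
$$
This event forces $y\ne0$ and $\langle y/\|y\|,u\rangle\ge\sqrt{\gamma/2}$. If $y$ and $u$ were independent, symmetry and Hoeffding's inequality would bound its probability by $\min\{1/2,e^{-m\gamma/4}\}$. Data processing for the indicator of (10) now gives
$$
\mathcal I\ge\max\{1/50,\ 0.15\,m\gamma-\log2\}\ge m\gamma/250.
$$
The last inequality follows by treating $m\gamma\le5$ and $m\gamma\ge5$ separately. Together with (9), this yields
$$
s\ge\tfrac13(2^{-17}\gamma^3)^{1/k}m^{1/k}n^{1-1/k}.
$$
Now (8) proves (4), and hence the lower bound in (a).

*Step 4. Treat the scalar target.* Use $k+1$ Haar matrices and blocks $\mathcal U_1,\dots,\mathcal U_{k+1}$ of dimension $n$. On their sum let $H=P(J\otimes I_n)P^\top$ with $P=\operatorname{diag}(P_1,\dots,P_{k+1})$. Elsewhere let $H=aI$. Draw $u=\pm e_1$ uniformly and set
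$$
g=2^{-1/2}(P_1e_1,0,\dots,0,g_u),
$$
where $g_u$ is given by (7) with $k+1$ in place of $k$. When $\|\xi\|\le4\sqrt n$, the instance satisfies (2) and
$$
g^\top\varphi(H)g=\tfrac12\big(\varphi(J)_{00}+\varphi(J)_{kk}\big)\pm E_{k-1}+O(\sigma\max|\varphi|).
$$
For a small constant $\sigma$, the algorithm thus finds the sign of $u$ with probability at least $0.6$.

The law is again invariant, and $f|_{\mathcal L_s}$ is again a function of $Z_u$. Therefore $1/50\le2\sigma^{-2}n(3s/n)^{k+1}$, which proves the lower bound in (b). ∎

### C.5 Proof of Theorem 3.5

Part (a) follows from Theorem 3.3(a) with $w=d_c$ and Markov's inequality.

The upper bound in (c) follows in the same way, since Proposition 3.1 then allows $k=O(\log(1/\varepsilon))$. For the lower bound, $\mathcal S(M)$ contains the class (2) with $[a,b]=[1,M_2]$ and $D=d_f$. By (5), $\varepsilon<E_{k-1}$ holds for some $k=\Omega(\log(1/\varepsilon))$, and (4) applies.

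It remains to prove (b). Let $\Sigma=\sum_{l\ge1}M_{l-1}/M_l<\infty$, and put
$$
\lambda=(2+\Sigma)^{-2},\qquad\varrho=\frac2{1+M_2}<1.
$$

*Step 1. Construct a one-dimensional bump.* For every positive nonincreasing summable sequence $(a_l)$, there is a smooth $\beta$ supported in $[0,\sum_la_l]$ with $\int\beta=1$ and $|\beta^{(j)}|\le2^j/(a_0\cdots a_j)$ [8, Theorem 1.3.5].

Take $a_0=\alpha$ and $a_l=\min\{\alpha,\,2M_{l-1}/(\lambda M_l)\}$. For small $\alpha$ the sum is at most $\varrho^2/16$. Only finitely many terms are truncated, so $|\beta^{(j)}|\le C\lambda^jM_j$ with $C=C(M)$.

*Step 2. Make it radial.* Put $B(x)=\beta(\|x\|^2)$. Along any line, $B$ has the form $h(t)=\beta(c+t^2)$ with $c\ge0$, which is supported in $|t|\le1$. Its derivatives are
$$
h^{(j)}(t)=\sum_{i\le j/2}\binom{j-i}i\frac{j!}{(j-i)!}(2t)^{j-2i}\beta^{(j-i)}(c+t^2).
$$
The ratios $M_{l-1}/M_l$ are nonincreasing, so $lM_{l-1}/M_l\le\Sigma$. Hence $\frac{j!}{(j-i)!}M_{j-i}\le\Sigma^iM_j$, and
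$$
|h^{(j)}|\le C\lambda^{j/2}(2+\Sigma)^jM_j=CM_j.
$$
A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [3]. So $\|\nabla^jB\|_{\rm op}\le CM_j$ in every dimension.

*Step 3. Hide the bump near the minimizer.* Let $e_1$ be a unit coarse vector, and draw $v$ uniformly from the sphere of radius $\varrho$ in $e_1^\perp$. Choose $t_0\in(0,\varrho/4)$ with $\beta'(t_0^2)\ne0$. Define
$$
f_\pm(x)=\frac1{2\varrho}\|x-v\|^2+\delta B(x-v\mp t_0e_1).
$$
The bump is supported within distance $\varrho/2$ of $v$, so $\|\nabla f_\pm(0)\|=1$. Since $1<1/\varrho<M_2$, a small $\delta=\delta(M)>0$ gives $f_\pm\in\mathcal S(M)$.

By symmetry the minimizers are $v\pm t_*e_1$, where $t_*$ minimizes $t^2/(2\varrho)+\delta\beta((t-t_0)^2)$. This function has nonzero derivative at $0$. So $\varepsilon_0:=|t_*|$ is positive and independent of the dimension.

*Step 4. Bound the chance of seeing it.* Assume $s\le d_f-1$, as otherwise there is nothing to prove. Apply Lemma C.3 with $\mathcal W=\mathbb Re_1$ and $\mathcal U_1=e_1^\perp$.

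The restrictions of $f_+$ and $f_-$ to $\mathcal L_s$ coincide unless the projection of $v$ onto $\mathcal L_s$ has squared norm at least $3\varrho^2/4$. By Markov's inequality, this has probability at most $4s/(3(d_f-1))$.

Success at accuracy $\varepsilon<\varepsilon_0$ requires the two output laws to have total variation distance at least $1/3$. Therefore $s\ge(d_f-1)/4$. ∎

## Appendix D: Implementation Details and Applications

### D.1 Finite differences

The difference (3) is the average of $\nabla^{j+1}f(h\sum_it_iv_i)[v_0,\dots,v_j]$ over $t\in[0,1]^{j+1}$. When $h\sum_i\|v_i\|\le3$, it differs from the derivative at $0$ by at most
$$
hM_{j+2}\Big(\sum_i\|v_i\|\Big)\prod_i\|v_i\|.
$$

Draw all Gaussian vectors first. Given them, induction on the tree bounds every vector of the limiting algorithm, and shows that its computed version is within $O(h)$ of it. These bounds depend only on $M$, the tree and the Gaussian vectors. The same holds for the differences of $\psi$ in Theorem 3.3(b).

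The algorithm can therefore choose $h$, without knowing $f$ or $\psi$, so that the total finite-difference error is surely below any prescribed tolerance.

### D.2 Proofs of the corollaries

*Proof of Corollary 4.1.* Define
$$
|X|=\max\{\langle V,X\rangle:\operatorname{rank}V\le2r,\ \|V\|_F\le1\}\le\sqrt{2r}\,\|X\|_{\rm op}.
$$
A standard Gaussian matrix satisfies $\mathbb E\|z\|_{\rm op}^2\le(\sqrt m+\sqrt n)^2+1\le3(m+n)$. So this norm has size $w=\min\{6r(m+n),mn\}$. Theorem 3.3(a) with $D=mn$ gives $|Y-\bar x|\le\varepsilon/2$ with probability at least $2/3$.

Let $Z$ and $Z'$ be best rank-$r$ approximations of $Y$ and $\bar x$. Expanding $\|Y-Z\|_F^2\le\|Y-Z'\|_F^2$ gives
$$
\|\bar x-Z\|_F^2-\|\bar x-Z'\|_F^2\le2\langle Y-\bar x,Z-Z'\rangle\le\varepsilon\big(\|\bar x-Z\|_F+\|\bar x-Z'\|_F\big).
$$
Factoring the left side proves the claim. ∎

*Proof of Corollary 4.2.* Constants in this proof depend only on $L$ and $B$. Write $\psi_u$ for the network output on input $u$. The norm $\|v\|_\star=\max_\ell\|v_\ell\|_{\rm op}$ has size $6Ln$.

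Fix a real update $x$ with $\|x\|\le3$, and add a complex update $v$ with $\|v\|_\star\le\delta$. On the strip $|\operatorname{Im}\zeta|\le1$, the function $\tanh$ is holomorphic, vanishes at $0$ and has derivative bounded by $4$.

For a small constant $\delta$, induction over the layers shows that each pre-activation vector has Euclidean norm $O(1)$ and is within $O(\delta)\le1$ of its real value at $v=0$. All its coordinates therefore stay in the strip.

By backpropagation, each block of $\nabla\psi_u$ is an outer product of two vectors of norm $O(1)$. Thus $\nabla\psi_u(x+v)$ and $\nabla f(x+v)$ are holomorphic in $v$ and have Euclidean norm $O(1)$.

For $\|v_i\|_\star=1$, apply Cauchy's estimate on $\{\sum_i\zeta_iv_i:|\zeta_i|\le\delta/j\}$. It bounds the left side of (1) by $C(j/\delta)^j\le C(e/\delta)^jj!$. After scaling by a constant, $f$ and all $\psi_u$ therefore lie in $\mathcal F(M,6Ln)$ for one analytic $M$. The scaling is absorbed into $\eta$ and $\varepsilon$, and Theorem 3.3(b) applies. ∎

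## Appendix E: Limitations and Future Work

**Constants and precision.** The upper bounds hold at fixed accuracy, conditioning and training horizon. Their constants can be very large, and $\theta$ is not explicit for a general quasi-analytic class. High-order differences amplify evaluation error, and the ensemble weights grow as $h\to0$. We report no experiments and make no claim of a practical speed-up.

**Scope of the lower bounds.** They concern worst-case black-box losses and the true Hessian. They do not exclude gains from structured surrogates such as the one in [17], and we prove no lower bound for the networks in Corollary 4.2.

**Remaining cases.** Theorem 3.4 does not settle the thresholds $\varepsilon=E_k$. For analytic losses, Theorem 3.5 determines the exponent of $d_c/d_f$ only up to a constant factor. It remains open whether that exponent is always the reciprocal of an integer.
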